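# Exact Tests from Sparse Distribution Matching: The Behrens–Fisher Problem under Arbitrary Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Behrens–Fisher problem asks for a non-randomized test of equality of two normal means that uses only the sufficient statistics and has an exactly prescribed level, whatever the two variances are. Measurable solutions have been known since 1964 for sample sizes of opposite parity. The case of equal parity was left open. We settle it with a stronger statement: for all sample sizes of at least two, there is a *continuous*, location- and scale-invariant p-value that is exactly uniform under the null hypothesis. Its power can be made uniformly close to that of Scheffé's test. The construction resembles a criterion from content-style learning, which sparsifies an oversized code while matching its distribution across domains. We show that this sparsification can be carried out exactly, over a continuum of domains, when their densities obey a suitable common differential equation. The same theorem decides when Fisher's problem of the Nile is solvable for smooth exponential families with convex support and semialgebraic parameter sets.

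## 1 Introduction

A statistic is *ancillary* for a family of distributions if its law is the same under all of them. An event of constant probability is called a *similar region*. These objects underlie exact tests and confidence sets in the presence of nuisance parameters. Fisher (1936) posed the question of their existence as the "problem of the Nile": divide a piece of land so that each plot yields a fixed share of the harvest, however high the flood.

For finitely many densities, Lyapunov's convexity theorem gives measurable solutions (Lyapunov, 1940; Neyman, 1946). For a continuum of densities there may be none. The best-known case is the comparison of two normal means with unknown and unrelated variances. Linnik, Romanovskii and Sudakov (1964) constructed similar regions based on the sufficient statistics when the sample sizes have opposite parity; see also Kagan and Shalaevskii (1964) and Linnik (1968).

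**Challenges.** Two gaps remain. First, the *Encyclopedia of Mathematics* records existence for equal parity as an open question, and we know of no later solution. This case includes every balanced design. Second, a merely measurable region need not be stable under rounding of the data, and similarity alone says nothing about power.

**Contributions.** We view ancillarity as distribution matching in the sense of Shrestha and Fu (2025), treating each null parameter value as a domain.

*(i) Continuous Ancillary Statistics:* When the densities share a suitable linear differential equation, we construct a continuous statistic that is exactly uniform under all of them. It can reproduce the power of any smooth, strictly randomized similar test to any accuracy.

*(ii) The Behrens–Fisher Problem:* We obtain an exact, continuous, invariant p-value for all $n_1,n_2\ge2$, with a power guarantee over the whole parameter space.

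*(iii) Curved Exponential Families:* For semialgebraic parameter sets, we show that a continuous uniform ancillary exists exactly when the set has empty interior.

**Notation.** Smooth means $C^\infty$. The probability simplex in $\mathbb R^D$ is $\Delta^D$, with vertices $e_1,\dots,e_D$. The number of nonzero entries of $v$ is $\|v\|_0$, and $|I|$ is the length of an interval.

## 2 Background

**The Behrens–Fisher Model.** For $g=1,2$, let $X_{g1},\dots,X_{gn_g}$ be independent $N(\mu_g,\sigma_g^2)$ observations, with the two samples independent and $2\le n_1\le n_2$. The null hypothesis is $\mu_1=\mu_2$. Put

$$W_0=(\bar X_1-\bar X_2)^2,\qquad W_g=\frac1{n_g}\sum_j(X_{gj}-\bar X_g)^2,\qquad y_g=\frac{W_g}{W_0}.\tag{1}$$

The pair $y=(y_1,y_2)$ is a function of the sufficient statistics. It is unchanged by a common shift or rescaling of the data. We seek similar regions in the $y$-quadrant.

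**Exact Tests That Randomize.** Let $r_g\in\mathbb R^{n_g-1}$ consist of orthonormal contrasts of sample $g$, divided by $\sqrt{n_g}$, so that $|r_g|^2=W_g$. Let $\Pi$ retain the first $n_1-1$ coordinates. The test of Scheffé (1943) rejects for small values of

$$Z=|r_1+\Pi r_2|^2/W_0.\tag{2}$$

It is an exact two-sided $t$-test with $n_1-1$ degrees of freedom. We denote its p-value by $T_{\rm S}$. Given the sufficient statistics, $T_{\rm S}$ is still random: reordering a sample can change the decision.

**Sparse Distribution Matching.** Shrestha and Fu (2025) separate the part of the data whose law is shared by several domains from the part that varies, without knowing either dimension. They allow too many latent coordinates, impose distribution matching, and minimize an expected $\ell_0$ norm to remove the surplus. Our construction removes a different surplus, the randomization of a test. Problem (3) below has the form of their criterion, but we use none of their identifiability theorems.

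## 3 Main Result

Let $\{p_\theta\}$ be positive probability densities on an open set $\Omega\subseteq\mathbb R^d$. Partition $[0,1]$ into consecutive intervals $I_1,\dots,I_D$ of positive length, with midpoints $t_i$. A *code* is a measurable map $\phi:\Omega\to\Delta^D$, where $\phi_i(x)$ is the probability of reporting the label $I_i$ at $x$. For a fixed $\theta_0$, consider

$$\underset{\phi}{\text{minimize}}\quad \mathbb E_{\theta_0}\|\phi(x)\|_0\tag{3a}$$

$$\text{subject to}\quad \mathbb E_\theta[\phi_i(x)]=|I_i|\quad\text{for all }i,\theta.\tag{3b}$$

The constant code $\phi_i=|I_i|$ is feasible and has value $D$. The value $1$ is attained precisely when $\Omega$ can be partitioned into similar regions of the prescribed sizes.

**Assumption 3.1 (Common Differential Equation).** There is a real operator $L=\sum_{|\beta|\le m}c_\beta(x)\partial^\beta$, with $m\ge1$ and smooth coefficients, such that:

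(a) $\int (LF)\,p_\theta=0$ for all $\theta$ and all $F\in C_c^\infty(\Omega)$;

(b) for some $\xi\in\mathbb R^d$, the function $\sigma_L(x)=\sum_{|\beta|=m}c_\beta(x)\xi^\beta$ has no zero in $\Omega$;

(c) $L$ maps $C^\infty(\Omega)$ onto $C^\infty(\Omega)$.

Condition (a) supplies local changes that preserve (3b). Condition (b) lets these changes imitate rapid oscillations. Condition (c) lets us move the remaining error elsewhere.

We use three further terms:

- A code is *regular* if it is smooth, satisfies (3b), and has all entries positive outside some compact subset of $\Omega$.
- The *read-out* of a code is $c_\phi=\sum_it_i\phi_i$.
- A set $\mathcal Q$ of probability densities on $\Omega$ is *tame* if its restrictions to each compact set are relatively compact in $L^1$. It will represent the alternatives.

### 3.1 Warm Up: Two Active Labels on a Compact Set

For $D\ge2$, a continuous feasible code on a connected domain cannot have only one active label everywhere. On any compact set, two suffice.

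**Theorem 3.2 (Exact Sparsification).** *Suppose Assumption 3.1 holds. Let $\phi$ be regular, $C\subset\Omega$ compact, $\mathcal Q$ tame and $\varepsilon>0$. Let $r:\Omega\to(0,\infty)$ be smooth, with*

$$I_i\subseteq[c_\phi(x)-r(x),\,c_\phi(x)+r(x)]\quad\text{whenever }\phi_i(x)>0.\tag{4}$$

*Then there is a regular code $\phi'$ such that:*

*(a) at each point of $C$, $\phi'$ has either one nonzero entry or two adjacent ones;*

*(b) $|c_{\phi'}-c_\phi|\le r+\max_i|I_i|$ on $C$;*

*(c) $\|\mathbb E_q[\phi'-\phi]\|_1\le\varepsilon$ for all $q\in\mathcal Q$.*

Appendix B gives the proof. The tolerance $\varepsilon$ concerns only the alternatives. Constraint (3b) remains exact.

### 3.2 Continuous Statistics without Randomization

We now alternate two operations: double the number of labels, then sparsify on a larger compact set. The read-outs converge.

**Theorem 3.3 (Continuous Ancillary).** *Suppose Assumption 3.1 holds. Let $\phi$ be regular, $\mathcal Q$ tame and $\varepsilon>0$. There is a continuous $T:\Omega\to[0,1]$ that is uniformly distributed under every $p_\theta$. It can be chosen so that, with $\alpha_i$ the right endpoint of $I_i$,*

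$$\big|\mathbb P_q(T\le\alpha_i)-\mathbb E_q[\phi_1+\dots+\phi_i]\big|\le\varepsilon\quad\text{for all }i\text{ and }q\in\mathcal Q.\tag{5}$$

Appendix C gives the proof. Since the constant code is regular, Problem (3) has optimal value $1$. Moreover, the open sets $\{T<\alpha\}$ are nested similar regions of all levels. Their boundaries in $\Omega$ lie in the null sets $\{T=\alpha\}$. With probability one, the decision is therefore unchanged by sufficiently small perturbations of the data.

## 4 Application: An Exact Behrens–Fisher P-Value

Under the null hypothesis, the law of $y$ depends only on

$$\theta=\frac{\sigma_1^2/n_1}{\sigma_1^2/n_1+\sigma_2^2/n_2}\in(0,1).$$

Following the factorization used by Linnik (1968), define coordinates $x\in(0,\infty)^2$ by

$$y_1=x_1(1+x_2),\qquad y_2=x_2(1+x_1).\tag{6}$$

In these coordinates the null density is $A(\theta)w(x)u_\theta(x)$, where $w$ is smooth and positive and

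$$u_\theta(x)=(\theta+x_1)^{-\nu}(1-\theta+x_2)^{-\nu},\qquad \nu=\frac{n_1+n_2-1}{2}.\tag{7}$$

The function $u_\theta$ is rational exactly when the sample sizes have opposite parity. For every $\nu$, however, it solves the Euler–Poisson–Darboux equation

$$\partial_1\partial_2u+\frac{\nu}{1+x_1+x_2}(\partial_1u+\partial_2u)=0,\tag{8}$$

which does not involve $\theta$.

**Theorem 4.1 (Arbitrary Sample Sizes).** *For all $n_1,n_2\ge2$ and $\varepsilon\in(0,1)$, there is a continuous $T:(0,\infty)^2\to[0,1]$ with the following properties.*

*(a) If $\mu_1=\mu_2$, then $\mathbb P(T(y)\le\alpha)=\alpha$ for all $\alpha\in[0,1]$ and all $\sigma_1,\sigma_2>0$.*

*(b) For all $\mu_1,\mu_2,\sigma_1,\sigma_2$ and all $\alpha\in[\varepsilon,1]$,*

$$\big|\mathbb P(T(y)\le\alpha)-\mathbb P(T_{\rm S}\le\alpha)\big|\le\varepsilon.$$

Appendix D gives the proof. Part (a) answers the equal-parity question. Part (b) shows that the dependence of Scheffé's test on the order of the observations can be removed at arbitrarily small cost in power. Replacing $\bar X_1-\bar X_2$ by $\bar X_1-\bar X_2-\delta$ and inverting the test gives nested confidence sets for $\mu_1-\mu_2$ with exact coverage.

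## 5 Related Works

**Removing Randomization.** Dvoretzky, Wald and Wolfowitz (1951) remove randomization for finitely many atomless laws. Kingman and Robertson (1968) treat infinitely many constraints, under a condition on every set of positive measure. Both give measurable rules. Our changes are made on open sets, and the resulting statistic is continuous.

**Similar Tests.** Using differential operators to generate *randomized* similar tests is due to Wijsman (1958). The closest result to ours is that of Linnik, Romanovskii and Sudakov (1964). Theorem 4.1 removes its parity restriction and provides one continuous statistic for all levels, with a power guarantee. Linnik (1968) also proves nonexistence results under regularity conditions on the shape of the test. We impose no such shape condition.

**Convex Integration.** Replacing a function by a rapid loop with the same average comes from Nash (1954) and Gromov (1986). Lemma A.2 is the standard expansion of geometric optics. Here these tools are combined with solvability of $L$, which moves every error into the region that is still randomized. This keeps both the zero entries of the code and the matching constraints exact.

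## 6 Examples

Consider an exponential family $p_\theta(x)\propto w(x)e^{\theta\cdot x}$, $\theta\in\Theta\ne\emptyset$. Assume that $w$ is smooth and positive on an open convex set $\Omega$.

**Corollary 6.1 (Problem of the Nile).** *If a nonzero real polynomial vanishes on $\Theta$, then some continuous function of $x$ is uniform on $[0,1]$ under every $p_\theta$. If $\Theta$ is semialgebraic, such a function exists if and only if $\Theta$ has empty interior.*

Appendix E gives the proof.

**Unknown Correlation.** Let $(X_j,Y_j)$, $j\le n$, be independent standard bivariate normal pairs with correlation $\rho$. The $X$'s alone are ancillary, as are the $Y$'s (Basu, 1964). Neither is a function of the minimal sufficient statistic

$$\Big(\tfrac12\sum_j(X_j+Y_j)^2,\ \tfrac12\sum_j(X_j-Y_j)^2\Big).$$

Its components are independent and distributed as $(1\pm\rho)\chi_n^2$. The natural parameters $-1/(2(1\pm\rho))$ satisfy $4\theta_1\theta_2+\theta_1+\theta_2=0$. Hence the minimal sufficient statistic itself contains a continuous exact ancillary.

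**Polynomial Gaussian Hypotheses.** Take independent samples from $p$-variate nondegenerate normal populations, each of size $n_g>p$. Each canonical statistic $(s,S)=(\sum_jX_j,\sum_jX_jX_j^\top)$ has a smooth positive density on the convex set $S\succ ss^\top/n_g$. Means and covariances are rational functions of the natural parameters. Thus every nontrivial polynomial constraint on them admits an exactly uniform continuous function of the sufficient statistics. This covers the multivariate Behrens–Fisher problem and analysis of variance with unequal variances.

## 7 Conclusion

We treated the construction of exact tests as the sparsification of a distribution-matched code. A common differential equation allows the sparsification to preserve infinitely many constraints. Repeating it yields a continuous ancillary statistic, and in particular an exact Behrens–Fisher p-value for all sample sizes.

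**Limitations.** These are existence results. The statistic is built from rapid oscillations, and we claim neither differentiability nor monotonicity in $|\bar X_1-\bar X_2|$. Continuity holds on the open set where $W_0,W_1,W_2>0$, which has probability one. The confidence sets need not be intervals. The power guarantee compares with smooth randomized tests and with Scheffé's test, and does not assert optimality.

---

# Supplementary Material

## A Preliminaries

### A.1 Notation

Assumption 3.1 is in force in Appendices A–C. We write $f\equiv g$ if $\int(f-g)p_\theta=0$ for all $\theta$.

For a compact $K\subset\Omega$, let $\mathcal A_K$ be the space of smooth functions $a(x,\tau)$ on $\Omega\times\mathbb R$ that vanish for $x\notin K$, are 1-periodic in $\tau$, and satisfy $\int_0^1a(x,\tau)\,d\tau=0$. The operator $\partial_\tau$ is a bijection of $\mathcal A_K$. For any function of $(x,\tau)$, write $a^\lambda(x)=a(x,\lambda\,\xi\cdot x)$.

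### A.2 Useful Facts

**Lemma A.1 (Moving Errors).** *For each compact $K\subset\Omega$ there are a compact $K'\subset\Omega\setminus K$, an integer $\ell$ and a constant $M$ with the following property. For every smooth $f$ supported in $K$, there is a smooth $f'\equiv f$ supported in $K'$ with $\|f'\|_\infty\le M\|f\|_{C^\ell}$.*

*Proof.* Choose $\chi\in C_c^\infty(\Omega)$ equal to 1 near $K$, and put $K'=\operatorname{supp}\nabla\chi$.

By Assumption 3.1(c), $L$ is a continuous surjection of the Fréchet space $C^\infty(\Omega)$, so it is open. The image of $\{F:\|F\|_{C^m(\operatorname{supp}\chi)}<1\}$ therefore contains a neighborhood of zero. By scaling, there are $\ell$ and $M_0$ such that every $f$ as above equals $LF$ for some $F$ with

$$\|F\|_{C^m(\operatorname{supp}\chi)}\le M_0\|f\|_{C^\ell}.$$

Put $f'=f-L(\chi F)$. Then $f'\equiv f$ by Assumption 3.1(a). Also $f'=\chi LF-L(\chi F)$, and every term in its Leibniz expansion contains a derivative of $\chi$. This gives the support and the bound. ∎

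**Lemma A.2 (Rapid Oscillations).** *Let $a\in\mathcal A_K$, let $\ell\ge0$, and let $\mathcal Q$ be tame. As $\lambda\to\infty$:*

*(a) there are smooth $F_\lambda$ supported in $K$ with $\|a^\lambda-LF_\lambda\|_{C^\ell}\to0$;*

*(b) $\sup_{q\in\mathcal Q}\big|\int a^\lambda q\big|\to0$.*

*Proof.* (a) The chain rule gives

$$L(b^\lambda)=\sum_{j=0}^m\lambda^j\,(L_j\partial_\tau^jb)^\lambda.$$

Here each $L_j$ is a differential operator in $x$ alone, and $L_m$ is multiplication by $\sigma_L$. These operators preserve $\mathcal A_K$. Taking $b=\sigma_L^{-1}\partial_\tau^{-m}a$, we obtain

$$a^\lambda-L(\lambda^{-m}b^\lambda)=\sum_{j=1}^m\lambda^{-j}a_j^\lambda,$$

with $a_j\in\mathcal A_K$ independent of $\lambda$.

Apply the same operation to each $a_j$, and repeat. After $\ell+1$ rounds, the remainder is a fixed finite sum of terms $\lambda^{-j}\tilde a^\lambda$ with $j\ge\ell+1$ and $\tilde a\in\mathcal A_K$. Since $\|\tilde a^\lambda\|_{C^\ell}=O(\lambda^\ell)$, the claim follows.

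(b) With $b=\partial_\tau^{-1}a$,

$$a^\lambda=\frac{\xi\cdot\nabla(b^\lambda)-(\xi\cdot\nabla_xb)^\lambda}{\lambda|\xi|^2}.$$

Integration by parts shows that $\int a^\lambda q\to0$ for each smooth $q$. The functions $a^\lambda$ are uniformly bounded and supported in $K$. By tameness, $\mathcal Q$ has arbitrarily fine finite nets of smooth functions in $L^1(K)$. Uniform convergence follows. ∎

## B Proof of Theorem 3.2

**Proof Outline.** We first write $\phi(x)$, up to a small error, as the average of a smooth loop of sparse vectors. We then run through this loop rapidly in the direction $\xi$. Finally, we restore (3b) by a correction supported where all entries of $\phi$ are positive.

**Step 1: A loop of sparse vectors.** Write $c=c_\phi$. Let $J_i$ be the closed middle third of $I_i$, and let $\omega_i$ be a smooth probability density supported in $J_i$. Choose a smooth $h:\mathbb R\to\Delta^D$ such that:

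- $h=e_i$ on $J_i$;
- $h=e_1$ to the left of $J_1$, and $h=e_D$ to the right of $J_D$;
- between $J_i$ and $J_{i+1}$, the values of $h$ lie on the segment $[e_i,e_{i+1}]$.

The density $\kappa(x,v)=\sum_i\phi_i(x)\omega_i(v)$ satisfies $\int h(v)\kappa(x,v)\,dv=\phi(x)$. Define

$$\gamma(x,z)=c(x)+r(x)\cos2\pi z,\qquad \rho_0(x,z)=\tfrac12\,\kappa(x,\gamma(x,z))\,|\partial_z\gamma(x,z)|.$$

By (4), $\kappa(x,v)=0$ whenever $|v-c(x)|>r(x)-\frac13\min_i|I_i|$. Thus $\rho_0$ vanishes near the zeros of $\partial_z\gamma$, and is smooth. In one period, $\gamma(x,\cdot)$ traverses $[c-r,c+r]$ twice. A change of variables gives

$$\int_0^1\rho_0\,dz=1,\qquad\int_0^1h(\gamma)\rho_0\,dz=\phi.$$

For $\eta\in(0,1)$, put $\rho=(1-\eta)\rho_0+\eta>0$. The map $z\mapsto\int_0^z\rho(x,z')\,dz'$ has an inverse $z(x,\tau)$. This inverse is smooth in both variables and satisfies $z(x,\tau+1)=z(x,\tau)+1$. Hence

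$$k(x,\tau)=h\big(\gamma(x,z(x,\tau))\big)$$

is smooth and 1-periodic in $\tau$. Its average is

$$\bar k=\int_0^1k\,d\tau=(1-\eta)\phi+\eta b,\qquad b(x)=\int_0^1h(\gamma(x,z))\,dz.\tag{9}$$

The function $b$ is smooth and does not depend on $\eta$.

**Step 2: Inserting the loop.** Choose $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi=1$ on $C$. Choose a compact $K\subset\Omega$ that contains $\operatorname{supp}\psi$ and outside which all entries of $\phi$ are positive. Take $K',\ell,M$ from Lemma A.1. These choices do not depend on $\eta$ or $\lambda$.

The smooth code $\tilde\phi=(1-\psi)\phi+\psi k^\lambda$ satisfies, by (9),

$$\tilde\phi-\phi=\eta\,\psi(b-\phi)+a^\lambda,\qquad a=\psi\,(k-\bar k).\tag{10}$$

Every entry of $a$ belongs to $\mathcal A_K$.

Fix $\delta>0$. First choose $\eta$ so that each entry of $\eta\psi(b-\phi)$ has $C^\ell$ norm at most $\delta$. This fixes $a$. By Lemma A.2, we can then choose $\lambda$ and smooth $F_i$ supported in $K$ such that

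$$\|a_i^\lambda-LF_i\|_{C^\ell}\le\delta,\qquad\sup_{q\in\mathcal Q}\Big|\int a_i^\lambda q\Big|\le\delta.$$

The functions $f_i=\tilde\phi_i-\phi_i-LF_i$ are supported in $K$, and $\|f_i\|_{C^\ell}\le2\delta$.

**Step 3: Restoring the constraint.** For $i<D$, Lemma A.1 gives $f_i'\equiv f_i$ supported in $K'$, with $\|f_i'\|_\infty\le2M\delta$. Put $f_D'=-\sum_{i<D}f_i'$. Since the entries of $\tilde\phi-\phi$ sum to zero, $f_i'\equiv\tilde\phi_i-\phi_i$ for every $i$. Define

$$\phi'=\tilde\phi-f'.$$

Then $\phi'$ is smooth, its entries sum to one, and it satisfies (3b).

Off $K'$, it equals the code $\tilde\phi$. On $K'$, we have $\tilde\phi=\phi$, whose entries have a positive minimum there. For small $\delta$, the map $\phi'$ is therefore a code with positive entries outside $K$. So $\phi'$ is regular.

For $x\in C$, we have $\phi'(x)=h(v)$ for some $v$ with $|v-c(x)|\le r(x)$. This proves (a).

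Let $v^*$ be the point of $[0,1]$ nearest to $v$. Since $c(x)\in[0,1]$, we have $|v^*-c(x)|\le r(x)$. The definition of $h$ gives $|\sum_it_ih_i(v)-v^*|\le\max_i|I_i|$. This proves (b).

Finally, (10) and the bounds above give $\|\mathbb E_q[\phi'-\phi]\|_1\le(2+4M)D\delta$. This proves (c) for small $\delta$. ∎

## C Proof of Theorem 3.3

**Proof Outline.** We halve all label intervals and apply Theorem 3.2, repeatedly. On each compact set the read-outs form a uniformly Cauchy sequence. The matching constraints pass to the limit by bounded convergence.

**Step 1: The iteration.** Choose compact sets $C_j\subset\operatorname{int}C_{j+1}$, $j\ge0$, with union $\Omega$. Let $\mathcal I_j$ be the original partition halved $j$ times. Its intervals have length at most $2^{-j}$. Set $\phi^{(0)}=\phi$, and write $c_j$ for the read-out of $\phi^{(j)}$.

Given a regular code $\phi^{(j)}$ for $\mathcal I_j$, split each entry equally between the two halves of its interval. The result is a regular code for $\mathcal I_{j+1}$ with the same read-out. Apply Theorem 3.2 to it, with $C=C_{j+1}$ and tolerance $2^{-j-1}\varepsilon$, to obtain $\phi^{(j+1)}$.

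It remains to specify $r$. For $j=0$, take $r=1$. For $j\ge1$, take a smooth $r$ with

$$2^{1-j}\le r\le1,\qquad r=2^{1-j}\text{ on }C_{j-1},\qquad r=1\text{ outside }C_j.$$

Condition (4) is automatic outside $C_j$. On $C_j$, part (a) of the previous application places all active intervals, and also $c_j(x)$, in one interval of length at most $2^{1-j}$. So (4) holds there too.

**Step 2: Continuity.** Part (b) gives $|c_{j+1}-c_j|\le3\cdot2^{-j}$ on $C_{j-1}$ for $j\ge1$. Thus $c_j$ converges locally uniformly to a continuous $T:\Omega\to[0,1]$. For each $x$, the intervals active in $\phi^{(j)}(x)$ shrink to $T(x)$.

**Step 3: The null law.** Let $f$ be continuous on $[0,1]$, and let $t_I$ denote the midpoint of $I$. By (3b),

$$\mathbb E_\theta\sum_{I\in\mathcal I_j}f(t_I)\,\phi_I^{(j)}(x)=\sum_{I\in\mathcal I_j}f(t_I)\,|I|.$$

The integrand is bounded and converges pointwise to $f(T(x))$. The right side tends to $\int_0^1f$. Hence $T$ is uniform under every $p_\theta$.

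**Step 4: The alternatives.** Fix $i$, and let $\Phi_j$ be the sum of $\phi_I^{(j)}$ over the intervals $I\subseteq[0,\alpha_i]$. Splitting does not change this sum. Part (c) therefore gives $|\mathbb E_q\Phi_j-\mathbb E_q\Phi_0|\le\varepsilon$ for all $j$.

By Step 2, $\Phi_j\to\mathbf 1\{T\le\alpha_i\}$ off the set $\{T=\alpha_i\}$. That set is Lebesgue null, by Step 3 and the positivity of $p_\theta$. Bounded convergence gives (5). ∎

## D Proof of Theorem 4.1

**Proof Outline.** We verify Assumption 3.1 in the coordinates (6), which gives (a). For (b), we start the iteration from a smoothed version of Scheffé's test.

### D.1 Proof of Part (a)

**Step 1: The density.** Rescale so that $\sigma_1^2/n_1+\sigma_2^2/n_2=1$. Under the null hypothesis, $W_0,W_1,W_2$ are independent, with laws $\chi_1^2$, $\theta\chi^2_{n_1-1}$ and $(1-\theta)\chi^2_{n_2-1}$. Substitute $W_g=W_0y_g$ and integrate out $W_0$. Up to a factor depending only on $\theta$, the density of $y$ is

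$$y_1^{(n_1-3)/2}\,y_2^{(n_2-3)/2}\,\big[\theta(1-\theta)+y_1(1-\theta)+y_2\theta\big]^{-\nu}.$$

The bracket is a quadratic in $\theta$ with leading coefficient $-1$, and it is positive at $0$ and $1$. It therefore equals $(\theta+x_1)(1-\theta+x_2)$ for unique $x_1,x_2>0$. Evaluating at $\theta=0$ and $\theta=1$ gives (6).

Thus (6) is a bijection of the quadrant $\Omega=(0,\infty)^2$. Its Jacobian is $1+x_1+x_2>0$, so it is a diffeomorphism. This proves (7).

**Step 2: The operator.** Write $B_1=\theta+x_1$ and $B_2=1-\theta+x_2$. Then

$$\partial_gu_\theta=-\frac{\nu u_\theta}{B_g},\qquad\partial_1\partial_2u_\theta=\frac{\nu^2u_\theta}{B_1B_2},\qquad B_1+B_2=1+x_1+x_2.$$

Equation (8) follows. With $\zeta=\nu/(1+x_1+x_2)$, define

$$LF=w^{-1}\big[\partial_1\partial_2F-\partial_1(\zeta F)-\partial_2(\zeta F)\big].$$

Integration by parts and (8) give Assumption 3.1(a). Condition (b) holds with $\xi=(1,1)$, for which $\sigma_L=1/w$.

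**Step 3: Solvability.** This is the classical Goursat problem. Let $V_g$ denote integration in $x_g$ starting from $1$. For $F=V_1V_2G$, the equation $LF=f$ becomes

$$G=wf+\zeta\,(V_1+V_2)G+(\partial_1\zeta+\partial_2\zeta)\,V_1V_2G.\tag{11}$$

Fix $\ell$ and a compact rectangle $R\subset\Omega$ containing $(1,1)$ in its interior. For $N\ge1$, give $C^\ell(R)$ the norm

$$\|G\|=\sum_{|\beta|\le\ell}N^{-|\beta|}\sup_R e^{-N(|x_1-1|+|x_2-1|)}|\partial^\beta G|.$$

Each $V_g$ has operator norm at most $2/N$. Multiplication by a fixed smooth function has norm bounded independently of $N$. For large $N$, the right side of (11) is therefore a contraction.

By uniqueness, the solutions for different $R$ and $\ell$ agree. They define a smooth solution on $\Omega$. This verifies Assumption 3.1(c). Theorem 3.3 now gives (a), starting from any regular code.

### D.2 Proof of Part (b)

**Step 1: Tameness.** With the same rescaling, the law of $y$ depends only on $(\theta,\mu)\in(0,1)\times\mathbb R$, where $\mu=\mu_1-\mu_2$. It is continuous in total variation, being an image of normal laws.

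If $\theta$ tends to $0$ or $1$, then $y_1/y_2$ tends in probability to $0$ or $\infty$, whatever $\mu$ is. If $|\mu|\to\infty$, then $y_1\to0$ in probability, uniformly in $\theta$. In both cases, the mass of every compact subset of the quadrant tends to zero.

Every sequence of these densities thus has a subsequence converging in $L^1$ on compact sets. So the set $\mathcal Q$ of all of them is tame, in either coordinate system.

**Step 2: The initial code.** Put $\eta=\varepsilon/4$, choose an integer $D\ge8/\varepsilon^2$, and use intervals of length $1/D$. Choose a smooth nonincreasing $H$ with $H=1$ on $(-\infty,-\frac13]$ and $H(t)+H(-t)=1$. On $[0,1]$, define $H_0=0$, $H_D=1$, and $H_i(t)=H(Dt-i)$ for $0<i<D$. Put

$$g_i=(1-\eta)(H_i-H_{i-1})+\eta/D.$$

The $g_i$ are smooth, positive and constant near $0$. They sum to one, and each has integral $1/D$.

Let $F_0$ be the null distribution function of $Z$ in (2), so that $T_{\rm S}=F_0(Z)$. It is smooth on $(0,\infty)$ and tends to $0$ at $0$. Hence $g_i\circ F_0$ is smooth on $[0,\infty)$.

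Under every parameter value, the directions $U_g=r_g/|r_g|$ are uniform on their spheres, and $U_1$, $U_2$ and $y$ are independent. Define

$$\phi_i(y)=\mathbb E\,g_i\Big(F_0\big(|\sqrt{y_1}\,U_1+\sqrt{y_2}\,\Pi U_2|^2\big)\Big).$$

This function is positive, and it is smooth by differentiation under an integral over a compact set. Under every parameter value, $\mathbb E\phi_i(y)=\mathbb Eg_i(T_{\rm S})$. Under the null hypothesis this equals $1/D$. So $\phi$ is regular.

**Step 3: Comparing powers.** Apply Theorem 3.3 to $\phi$ and $\mathcal Q$, with tolerance $\eta$. Since $g_1+\dots+g_i$ is within $\eta$ of $H_i$,

$$\big|\mathbb P(T\le i/D)-\mathbb EH_i(T_{\rm S})\big|\le2\eta\qquad(0\le i\le D).$$

Write $\pi(\alpha)=\mathbb P(T_{\rm S}\le\alpha)$ for $\alpha\in\mathbb R$. We have $\mathbf 1\{t\le\frac{i-1}D\}\le H_i(t)\le\mathbf 1\{t\le\frac{i+1}D\}$. Monotonicity in $\alpha$ gives

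$$\pi(\alpha-2/D)-2\eta\le\mathbb P(T\le\alpha)\le\pi(\alpha+2/D)+2\eta.$$

The ratio of a noncentral $F$ density to the central one is nondecreasing (Lehmann and Romano, 2005, Chapter 7). Hence the density of $T_{\rm S}$ is nonincreasing on $(0,1)$, and its value at $t$ is at most $1/t$. So $\pi$ is $(2/\varepsilon)$-Lipschitz on $[\varepsilon/2,\infty)$.

For $\alpha\ge\varepsilon$ we have $\alpha-2/D\ge\varepsilon/2$, and therefore

$$|\mathbb P(T\le\alpha)-\pi(\alpha)|\le2\eta+\frac4{\varepsilon D}\le\varepsilon.\qquad∎$$

## E Proof of Corollary 6.1

Let $P\ne0$ vanish on $\Theta$. It is nonconstant because $\Theta\ne\emptyset$. Put $LF=w^{-1}P(-\partial)F$. For $F\in C_c^\infty(\Omega)$,

$$\int(LF)\,w\,e^{\theta\cdot x}dx=P(\theta)\int Fe^{\theta\cdot x}dx=0,$$

which is Assumption 3.1(a). For (b), take any $\xi$ at which the leading homogeneous part of $P$ is nonzero. Condition (c) follows from the theorem of Malgrange (1956): a nonzero constant-coefficient differential operator maps $C^\infty(\Omega)$ onto itself when $\Omega$ is open and convex. Theorem 3.3, applied to the constant code, proves the first claim.

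Now let $\Theta$ be described by sign conditions on finitely many nonzero polynomials. A point of $\Theta$ at which none of them vanishes is an interior point. If $\Theta$ has empty interior, their product therefore vanishes on $\Theta$, and the first claim applies.

If $\Theta$ has nonempty interior, then $x$ is complete: a function of $x$ with mean zero under all $\theta$ vanishes almost surely (Lehmann and Romano, 2005, Theorem 4.3.1). For a uniform ancillary $T$, the function $\mathbf 1\{T\le\frac12\}-\frac12$ would contradict this. ∎
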